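# A SHORT PROOF OF THE OPTIMALITY OF AIC FOR AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Shibata's theorem on the asymptotic optimality of AIC, in the form of Theorem 6.1 of his *Statistical Aspects of Model Selection*. The assumptions are the original ones. The process is a Gaussian autoregression of infinite order, its coefficients are absolutely summable, its transfer function has no zero in the closed unit disc, and the largest fitted order diverges at a rate $o(n^{1/2})$. We prove the lower bound in terms of the exact expected loss, its attainment by AIC, and the failure of every other weight of penalty for some process. After the lags are orthonormalized, one Gram matrix estimate reduces the selection problem to two partial sums, and these are handled by the second and fourth moments of a Gaussian quadratic form.

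*Keywords*

Model selection, information criterion, autoregression, asymptotic efficiency.

## 1. INTRODUCTION

When an autoregression of finite order is fitted to a process of infinite order, no candidate is correct. A short model leaves a bias and a long one has too many coefficients to estimate, so a selection has to be judged by the predictor it produces. Shibata [11] showed that AIC makes the best compromise in large samples. Our concern is the version stated, with an outline of proof, as Theorem 6.1 of [12].

The closest earlier proof is that of [11]. It evaluates the second and fourth moments of a quadratic form in sample cross products, which involves products of sixteen innovations. It also controls separately the random fluctuation of the residual variance of the best predictor of each order. Later work treats non-normal innovations [7, 8], prediction of the same realization [5] and general weakly dependent processes [6]. These papers cover more situations than we do, with much longer arguments.

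Moreover, the bound in [11] is an approximation to the expected loss, whereas the bound in [12] is the expected loss itself. Passing from one to the other requires moments of the inverse sample covariance matrix. Ing and Wei obtain the equivalence under stronger conditions on the coefficients and on the largest order (see [4] and [5, Proposition 3]).

We keep Shibata's plan of approximating the loss uniformly in the order, and shorten its execution in three ways. First, two fitted models are compared with each other by Pythagoras' theorem, so that the fluctuation of the residual variances never has to be estimated. Second, the variance of the quadratic statistic is read off from a one-dimensional fourth moment by polarization. Third, that statistic is monotone in the order, so that its variance is all we need. No lemma of the papers above is used.

The theorem is stated in Section 2 and proved in Sections 3 to 5. Section 6, which is not needed for the proof, deals with non-normal innovations.

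## 2. SELECTION OF AUTOREGRESSIVE MODELS

Let $z_1,\dots,z_n$ be observations of the stationary solution of

$$z_t+a_1z_{t-1}+a_2z_{t-2}+\cdots=\varepsilon_t ,$$

and let models of orders $1\le p\le P$ be fitted. The assumptions are the following.

A1. The $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables with $\sigma^2>0$.

A2. $\sum|a_j|<\infty$, infinitely many $a_j$ are nonzero, and $A(z)=1+\sum a_jz^j\ne0$ for $|z|\le1$.

A3. $P=P_n\to\infty$ and $P=o(n^{1/2})$.

Put $N=n-P$. The estimate $\hat a(p)$ minimizes

$$\sum_{t=P+1}^n(z_t+x_1z_{t-1}+\cdots+x_pz_{t-p})^2$$

over vectors $x=(x_1,\dots,x_p,0,\dots)'$, and the minimum is denoted by $\mathrm{RSS}(p)$. Apart from a term free of $p$,

$$\mathrm{AIC}_\alpha(p)=N\log \mathrm{RSS}(p)+\alpha p .$$

We write $\hat p_\alpha$ for any minimizer over $1\le p\le P$. AIC is the case $\alpha=2$.

The loss is measured in the norm $\|x\|_c^2=\sum x_jx_k\,\mathrm E(z_jz_k)$. For an independent copy $\{z_t^*\}$ of the process, the error of the fitted predictor is $\varepsilon_t^*+\sum_j(\hat a_j(p)-a_j)z^*_{t-j}$. Its mean square given the data is therefore $\sigma^2+\|\hat a(p)-a\|_c^2$. Define the relative loss

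$$e_n(p)=\frac{\|\hat a(p)-a\|_c^2}{\min_{1\le q\le P}\mathrm E\,\|\hat a(q)-a\|_c^2}.$$

**Theorem 2.1** (Shibata [11, 12])

(a) *Under A1 to A3, $\Pr\{e_n(\tilde p)\ge1-\kappa\}\to1$ for every $\kappa>0$ and every selection $\tilde p$ from $1,\dots,P$.*

(b) *Under A1 to A3, $e_n(\hat p_{\alpha_n})\to1$ in probability whenever $\alpha_n\to2$.*

(c) *Let $P_n$ satisfy A3, and let $\alpha_n$ be a real sequence which does not converge to 2. Then there are a process satisfying A1 and A2 and a number $\kappa>0$ such that $\Pr\{e_n(\hat p_{\alpha_n})>1+\kappa\}\to1$ along a subsequence.*

Constant sequences $\alpha_n$ give the statement in [12].

For the proof we rescale so that $\sigma^2=1$, which changes neither $e_n$ nor $\hat p_\alpha$. We take $n$ large enough whenever necessary. By $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ we denote the Euclidean, operator and Frobenius norms.

By A2, $z_t$ is a linear function of $\varepsilon_t,\varepsilon_{t-1},\dots$, and its spectral density $|A(e^{2\pi i\lambda})|^{-2}$ lies between two constants $0<m\le M<\infty$. Hence

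$$m|x|^2\le\|x\|_c^2\le M|x|^2. \tag{2.1}$$

Let $a(p)$ be the projection of $a$, in the norm $\|\cdot\|_c$, on the vectors supported by the first $p$ coordinates. Put

$$Q(p)=N\|\hat a(p)-a\|_c^2,\qquad b(p)=N\|a(p)-a\|_c^2,$$

$$L(p)=b(p)+p,\qquad L^*=\min_{1\le p\le P}L(p).$$

The bias $b(p)$ is nonincreasing, and (2.1) gives

$$mN\sum_{j>p}a_j^2\le b(p)\le MN\sum_{j>p}a_j^2. \tag{2.2}$$

For each fixed $k$ we have $L^*\ge\min\{k,b(k)\}$, and $b(k)\to\infty$ since the order is infinite. Therefore

$$L^*\to\infty,\qquad L(P)=o(N). \tag{2.3}$$

Our aim is to show that $Q(p)$ is close to $L(p)$, and that differences of $\mathrm{RSS}(p)$ are close to those of $b(p)-p$. **Order symbols are uniform in the orders.** For example, $X(p)=o_p(L(p))$ means that $\max_{p\le P}|X(p)|/L(p)\to0$ in probability. Random orders may thus be substituted freely.

## 3. REDUCTION TO PARTIAL SUMS

### 3.1. Moments of an inner product

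Let $x,y$ be jointly Gaussian vectors of the same dimension, with mean zero and covariance matrices $\Sigma_x,\Sigma_y$. Put $H=x'y-\mathrm E\,x'y$ and $V=\mathrm EH^2$. Then

$$V\le2\|\Sigma_x\|\operatorname{tr}\Sigma_y,\qquad \mathrm EH^4\le15V^2, \tag{3.1}$$

$$0\le \mathrm EH^4-3V^2\le24\,\|\Sigma_x\|\,\|\Sigma_y\|\,V. \tag{3.2}$$

To see this, write $x=Xg$ and $y=Yg$ with $g$ standard normal. Let $\lambda_i$ be the eigenvalues of $K=(X'Y+Y'X)/2$. Then $H$ is distributed as $\sum\lambda_i(g_i^2-1)$, so that

$$V=2\sum\lambda_i^2,\qquad \mathrm EH^4-3V^2=48\sum\lambda_i^4.$$

All the bounds follow from $\|K\|_F\le\|X\|\,\|Y\|_F$, $\|K\|\le\|X\|\,\|Y\|$ and $\sum\lambda_i^4\le(\sum\lambda_i^2)^2$.

In applying them we use the fact that the covariance matrix of consecutive values of a stationary process has norm at most the supremum of the spectral density.

### 3.2. Orthonormal lags

Apply the Gram–Schmidt procedure in $L^2$ to $z_{t-1},z_{t-2},\dots$. The results $u_{t1},u_{t2},\dots$ are the classical normalized backward prediction errors, and

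$$z_t=\sum_{j\ge1}\theta_ju_{tj}+\varepsilon_t,\qquad b(p)=N\sum_{j>p}\theta_j^2 .$$

For $P<t\le n$ and $j\le P$, let $U$ be the $N\times P$ matrix $(u_{tj}/\sqrt N)$, and put $\beta=\sqrt N(\theta_1,\dots,\theta_P)'$. Let $\mathbf z$, $\varepsilon$ and $r(p)$ be the $N$-vectors with entries $z_t$, $\varepsilon_t$ and $\sum_{j>p}\theta_ju_{tj}$. Then

$$\mathbf z=U\beta+r(P)+\varepsilon,\qquad \mathrm E|r(p)|^2=b(p).$$

Let $\Pi_p$ be the projection of $\mathbf R^P$ on its first $p$ coordinates, and let $\hat\beta(p)$ minimize $|\mathbf z-Ux|^2$ over the range of $\Pi_p$. The change of coordinates is triangular, so this is the fit of Section 2. The minimum is $\mathrm{RSS}(p)$, and

$$Q(p)=|\hat\beta(p)-\Pi_p\beta|^2+b(p). \tag{3.3}$$

Define the $P\times P$ matrix $T$ by $\sum_{j\le P}v_ju_{tj}=\sum_{j\le P}(Tv)_jz_{t-j}$. Since $\|Tv\|_c=|v|$, we have $\|T\|^2\le1/m$. If $|v|=1$, the process $\sum v_ju_{tj}$ has variance 1, and by the Cauchy–Schwarz inequality its spectral density is at most $MP|Tv|^2\le MP/m$. Thus, for every unit vector $v$,

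$$\operatorname{tr}\operatorname{Cov}(Uv)=1,\qquad\|\operatorname{Cov}(Uv)\|\le\frac1d,\qquad\text{where } d=\frac{mN}{MP}. \tag{3.4}$$

By A3, $d/P\to\infty$.

The normal equations involve three random quantities,

$$G=U'U,\qquad \eta=U'r(P),\qquad \xi=U'\varepsilon .$$

The first two are dealt with at once, $G$ by the familiar argument of Berk [2]. We have $G-I=T'(R-\mathrm ER)T$, where $R=(N^{-1}\sum_tz_{t-j}z_{t-k})_{j,k\le P}$. Each entry of $R$ has variance at most $2M^2/N$ by (3.1). Hence $\delta=\|G-I\|$ satisfies

$$\mathrm E\,\delta^2\le\frac{2M^2P^2}{m^2N}\to0. \tag{3.5}$$

The first $p$ coordinates of $U'r(p)$ have mean zero by orthogonality. So (3.1) and (3.4) give

$$\mathrm E|\Pi_pU'r(p)|^2\le 2p\,b(p)/d. \tag{3.6}$$

In particular $|\eta|^2=o_p(b(P))$, where $b(P)\le L(p)$ for all $p\le P$.

### 3.3. Two partial sums

The vector $\xi$ will enter only through

$$S(p)=\sum_{j\le p}\xi_j^2,\qquad W(p)=\sum_{p<j\le P}\beta_j\xi_j .$$

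**Lemma 3.1**

*Under A1 to A3, $S(p)=p+o_p(L(p))$ and $W(p)=o_p(L(p))$.*

*Proof.* Let $|v|=1$. As $\varepsilon_t$ is independent of the past, $v'\xi=(Uv)'\varepsilon$ is a sum of martingale differences, with mean 0 and variance 1. By (3.2) and (3.4),

$$3\le\mathrm E(v'\xi)^4\le3+24/d. \tag{3.7}$$

For $i\ne j$, take expectations in

$$12\,\xi_i^2\xi_j^2=(\xi_i+\xi_j)^4+(\xi_i-\xi_j)^4-2\xi_i^4-2\xi_j^4 .$$

This gives $\mathrm E\,\xi_i^2\xi_j^2\le1+16/d$. Consequently

$$\mathrm E(S(p)-p)^2\le2p+24p^2/d\le3p .$$

We now pass to the squares, as in Rajchman's proof of the strong law of large numbers [10]. Put $\ell(p)=\max(p,L^*)$, so that $\sqrt{pL^*}\le\ell(p)\le L(p)$. Let $D$ consist of $P$ and the positive squares below it, and let $Z=\max_{q\in D}|S(q)-q|/\ell(q)$. By (2.3) and dominated convergence,

$$\mathrm EZ^2\le\sum_{q\in D}\frac3{\ell(q)}\le\frac3{L^*}+\sum_{k\ge1}\frac3{\max(k^2,L^*)}\to0 .$$

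Every $p$ lies between two points of $D$ which are within $3\sqrt p$ of it, and hence do not exceed $4p$. Since $S$ is nondecreasing,

$$|S(p)-p|\le3\sqrt p+4Z\ell(p)\le\bigl(3/\sqrt{L^*}+4Z\bigr)L(p).$$

This proves the first assertion.

Next, $W(p)=(U(I-\Pi_p)\beta)'\varepsilon$ has mean zero and variance at most $b(p)\le L(p)$. By (3.1),

$$\mathrm E\max_{p\le P}\frac{W(p)^4}{L(p)^4}\le\sum_{p\le P}\frac{15}{L(p)^2}\le\sum_{p\ge1}\frac{15}{\max(p,L^*)^2}\to0 .\qquad\square$$

### 3.4. The loss and the residuals

What remains of the reduction is linear algebra.

**Lemma 3.2**

*Under A1 to A3,*

$$Q(p)=L(p)(1+o_p(1)), \tag{3.8}$$

$$\mathrm{RSS}(p)-\mathrm{RSS}(q)=\{b(p)-p\}-\{b(q)-q\}+o_p(L(p)+L(q)). \tag{3.9}$$

*Proof.* By (3.5) we may work on the event $\delta<1/2$. Put $h=\hat\beta(p)-\beta$, and define $\rho(p)$ by

$$\hat\beta(p)=\Pi_p(\beta+\xi)+\rho(p).$$

The normal equations $\Pi_pGh=\Pi_p(\xi+\eta)$ say that $\rho(p)=\Pi_p\{\eta-(G-I)h\}$. Also $h-\rho(p)=\Pi_p\xi-(I-\Pi_p)\beta$ has squared length at most $S(p)+b(p)$. Therefore

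$$(1-\delta)|\rho(p)|\le|\eta|+\delta\sqrt{S(p)+b(p)} ,$$

and $|\rho(p)|^2=o_p(L(p))$ by (3.5), (3.6) and Lemma 3.1. Since (3.3) reads $Q(p)=|\Pi_p\xi+\rho(p)|^2+b(p)$, we obtain (3.8).

For (3.9) we may suppose $p<q$. For $x$ in the range of $\Pi_q$, Pythagoras' theorem gives

$$|\mathbf z-Ux|^2=\mathrm{RSS}(q)+|U(\hat\beta(q)-x)|^2 .$$

The last term lies between $1-\delta$ and $1+\delta$ times $|\hat\beta(q)-x|^2$. Minimizing over the range of $\Pi_p$, we find

$$\mathrm{RSS}(p)-\mathrm{RSS}(q)=(1+o_p(1))\,|(I-\Pi_p)\hat\beta(q)|^2 .$$

The vector on the right is within distance $|\rho(q)|$ of $(\Pi_q-\Pi_p)(\beta+\xi)$, whose squared length is exactly

$$b(p)-b(q)+2\{W(p)-W(q)\}+S(q)-S(p).$$

By Lemma 3.1 this equals $b(p)-b(q)+q-p+o_p(L(p)+L(q))$. The leading part is at most $L(p)+L(q)$, so (3.9) follows. $\square$

## 4. OPTIMALITY

### 4.1. The quantity minimized by the criterion

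For a constant $\alpha>1$, put $L_\alpha(p)=b(p)+(\alpha-1)p$, as in [3] and [5]. The ratio $L_\alpha/L$ is bounded away from zero and infinity, and $L_2=L$.

**Lemma 4.1**

*Under A1 to A3, if $\alpha_n\to\alpha\in(1,\infty)$, then $L_\alpha(\hat p_{\alpha_n})/\min_{p\le P}L_\alpha(p)\to1$ in probability.*

*Proof.* Write $\hat p=\hat p_{\alpha_n}$ and let $q$ minimize $L_\alpha$. Then $L(q)=o(N)$ by (2.3). The residual vector of order $q$ is $\varepsilon+r(P)-U(\hat\beta(q)-\beta)$. Its distance from $\varepsilon$ is at most

$$|r(P)|+\sqrt{(1+\delta)Q(q)}=o_p(\sqrt N).$$

Hence $\mathrm{RSS}(q)/N\to1$ in probability by the law of large numbers. Since $P/N\to0$, the inequality $\mathrm{AIC}_{\alpha_n}(\hat p)\le \mathrm{AIC}_{\alpha_n}(q)$ gives

$$\mathrm{RSS}(\hat p)-\mathrm{RSS}(q)\le\mathrm{RSS}(q)\bigl\{e^{\alpha_n(q-\hat p)/N}-1\bigr\}=(\alpha+o_p(1))(q-\hat p).$$

Substituting (3.9), we get

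$$L_\alpha(q)\le L_\alpha(\hat p)\le L_\alpha(q)+o_p\bigl(L_\alpha(\hat p)+L_\alpha(q)\bigr).\qquad\square$$

At this point (3.8) and Lemma 4.1 already give the optimality of AIC in the form of [11], where the bound is $L^*/N$.

### 4.2. The expected loss

To identify $L^*$ with the least expected value of $Q(p)$, we must show that nearly singular matrices $G$ contribute nothing. We use the standard combination of a small ball estimate with a net. Related bounds on inverse moments are found in [4] and [9].

**Lemma 4.2**

*Under A1 to A3, $\min_{p\le P}\mathrm E\,Q(p)/L^*\to1$.*

*Proof.* Let $0<\kappa<1$. By (3.8), the event $\min_pQ(p)\ge(1-\kappa)L^*$ has probability tending to one. So the lower limit is at least 1. For the upper limit take $p$ with $L(p)=L^*$. In view of (3.8), it is enough to show that $Q(p)/L^*$ is uniformly integrable for large $n$.

Let $s=\min_{|v|=1}|Uv|$. For a fixed unit vector $v$, (3.4) shows that $|Uv|^2$ is distributed as $\sum\mu_ig_i^2$, with $g$ standard normal, $\sum\mu_i=1$ and $0\le d\mu_i\le1$. Apply Markov's inequality to $\exp\{-d|Uv|^2/(2x^2)\}$, and use $1+cu\ge(1+u)^c$ for $u\ge0$ and $0\le c\le1$. For $x>0$ this yields

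$$\Pr\{|Uv|\le x\}\le e^{d/2}\prod_i(1+d\mu_ix^{-2})^{-1/2}\le e^{d/2}(1+x^{-2})^{-d/2}\le(2x)^d .$$

Now let $x\le1/16$. By comparison of volumes, the unit sphere has an $x^{10}$-net of at most $(3x^{-10})^P\le x^{-11P}$ points. If $s\le x$ and $\|U\|\le x^{-9}$, then $|Uv|\le2x$ at some point of the net. Since $\mathrm E\|U\|^2\le1+\mathrm E\delta\le2$ and $4x\le x^{1/2}$,

$$\Pr\{s\le x\}\le2x^{18}+x^{d/2-11P}\le3x^{18}$$

as soon as $d\ge58P$. Hence $\mathrm E\,s^{-16}=O(1)$.

Put $w=\Pi_p\xi+\Pi_pU'r(p)$. The normal equations can be written as $\Pi_pG(\hat\beta(p)-\Pi_p\beta)=w$. Thus $|\hat\beta(p)-\Pi_p\beta|\le s^{-2}|w|$, and by (3.3),

$$Q(p)/L^*\le1+s^{-4}\,|w|^2/L^* .$$

From (3.6), $\mathrm E|w|^2\le2p+4p\,b(p)/d\le2L^*$. Each coordinate of $w$ is an inner product of jointly Gaussian vectors and has mean zero. So (3.1) and Minkowski's inequality give $(\mathrm E|w|^4)^{1/2}\le2\sqrt{15}\,L^*$.

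Therefore $s^{-4}$ has bounded fourth moment and $|w|^2/L^*$ has bounded second moment. By Hölder's inequality, their product has a bounded moment of order $4/3$, and is uniformly integrable. $\square$

By (3.8) and Lemma 4.2, uniformly in $p$,

$$e_n(p)=(1+o_p(1))\,L(p)/L^* . \tag{4.1}$$

Part (a) of Theorem 2.1 follows because $L(\tilde p)\ge L^*$. Part (b) follows from Lemma 4.1 with $\alpha=2$.

## 5. COMPARISON WITH OTHER WEIGHTS OF PENALTY

The example in [11] which separates AIC from the other weights has a bias decaying like a power of the order. We use a process with long gaps between its coefficients, because it can be adapted to any given $P_n$.

A heavier penalty never selects a larger order. Indeed, adding the inequalities which define $\hat p_\alpha$ and $\hat p_{\alpha'}$ gives

$$(\alpha-\alpha')(\hat p_\alpha-\hat p_{\alpha'})\le0. \tag{5.1}$$

**Example 5.1**

Suppose that $\alpha_n$ does not converge to 2. Then there are a constant $\alpha>1$ and an infinite set $J$ of sample sizes such that either $\alpha_n>\alpha>2$ throughout $J$, or $\alpha_n<\alpha<2$ throughout $J$.

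Take $\gamma$ strictly between 1 and $\alpha-1$. Take $\tau\in(0,1)$ so small that

$$\gamma_-=\gamma(1+\tau)^{-2}\quad\text{and}\quad\gamma_+=\gamma(1-\tau)^{-2}$$

also lie strictly between them. For $n_1<n_2<\cdots$ in $J$, put $k_i=P_{n_i}$ and $c_i=\{\gamma k_i/(n_i-k_i)\}^{1/2}$. By A3 we can choose the $n_i$ so sparse that the $k_i$ increase strictly and

$$k_{i-1}/k_i\to0,\qquad c_{i+1}/c_i\to0,\qquad\sum c_i\le\tau .$$

Let the innovations be independent standard normal, and let $A(z)=1+\sum c_iz^{k_i}$. Then A1 and A2 hold, with $m=(1+\tau)^{-2}$ and $M=(1-\tau)^{-2}$.

Along $n=n_i$ we have $P=k_i$, $Nc_i^2=\gamma P$ and $\sum_{l>i}c_l^2=o(c_i^2)$. So (2.2) gives

$$b(P)=o(P),\qquad b(p)\ge\gamma_-P\ \text{ for }p<P,\qquad b(k_{i-1})\le(\gamma_++o(1))P .$$

As $k_{i-1}=o(P)$, it follows for both $\nu=2$ and $\nu=\alpha$ that

$$L_\nu(P)=(\nu-1+o(1))P,\qquad \gamma_-P\le\min_{p<P}L_\nu(p)\le(\gamma_++o(1))P. \tag{5.2}$$

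If $\alpha>2$, then $1<\gamma_-<\gamma_+<\alpha-1$. By (5.2) and Lemma 4.1, $\hat p_\alpha<P$ with probability tending to one. On this event $\hat p_{\alpha_n}<P$ by (5.1), and so

$$L(\hat p_{\alpha_n})/L^*\ge\gamma_-+o(1).$$

If $\alpha<2$, then $\alpha-1<\gamma_-<\gamma_+<1$. Now (5.2) and Lemma 4.1 give $\hat p_\alpha=P$ with probability tending to one. On this event $\hat p_{\alpha_n}=P$ by (5.1), and so

$$L(\hat p_{\alpha_n})/L^*\ge1/\gamma_++o(1).$$

In both cases the limit of the bound exceeds 1, and (4.1) proves part (c). This completes the proof of Theorem 2.1.

## 6. EXTENSION TO NON-NORMAL INNOVATIONS

It is remarked in [12] that normality can be replaced by sixteen moments together with a weighted summability condition; see also [7, 8]. Our argument needs only four moments, provided that the bound is taken to be $L^*/N$.

**Proposition 6.1**

*Assume A2 and A3, and let the $\varepsilon_t$ be independent and identically distributed with mean 0, variance 1 and finite fourth moment. Then parts (a) and (b) of Theorem 2.1 hold with $Q(p)/L^*$ in place of $e_n(p)$.*

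*Proof.* We need only (3.8) and Lemma 4.1. Their proofs use normality for two purposes. One is the variance bound in (3.1), where the constant is immaterial. The other is Lemma 3.1, for both parts of which it suffices that $\mathrm E(v'\xi)^4=3+O(1/d)$ uniformly in $|v|=1$.

Write the inner products concerned as $\sum K_{ij}\varepsilon_i\varepsilon_j$, with $K$ formed as in Section 3.1 and the sequence of innovations in place of $g$. The variance is

$$2\sum_{i\ne j}K_{ij}^2+(\mathrm E\varepsilon_0^4-1)\sum_iK_{ii}^2\le(\mathrm E\varepsilon_0^4+1)\|K\|_F^2 ,$$

which gives the first requirement.

For $v'\xi$ the diagonal of $K$ vanishes, $\|K\|_F^2=1/2$ and $\|K\|^2\le1/d$. Expand the fourth power. The expectation of a term can differ from its value in the normal case only if the indices occur with multiplicities $(4,4)$, $(4,2,2)$ or $(3,3,2)$. The total difference is therefore at most a constant times

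$$\sum_{i,j}K_{ij}^2\sum_k\bigl(K_{ik}^2+|K_{ik}K_{jk}|\bigr)\le2\|K\|_F^2\|K\|^2\le1/d .$$

Together with (3.7), this gives the second requirement.

Infinite sums are justified by truncation. The truncated linear processes converge in fourth mean, and so does the truncated $v'\xi$, because $\varepsilon_t$ is independent of the variables which multiply it. $\square$

We do not claim Lemma 4.2 in this generality, since its small ball estimate uses the normal distribution.

## 7. REFERENCES

[1] Akaike, H., Information theory and an extension of the maximum likelihood principle, pp. 267-281 in *2nd Int. Symposium on Information Theory*, Eds. B. N. Petrov and F. Csáki, Akadémiai Kiadó, Budapest, 1973.

[2] Berk, K. N., Consistent autoregressive spectral estimates, *Ann. Statist.*, Vol. 2, pp. 489-502, 1974.

[3] Bhansali, R. J., Asymptotically efficient selection of the order by the criterion autoregressive transfer function, *Ann. Statist.*, Vol. 14, pp. 315-325, 1986.

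[4] Ing, C.-K. and C.-Z. Wei, On same-realization prediction in an infinite-order autoregressive process, *J. Multivariate Anal.*, Vol. 85, pp. 130-155, 2003.

[5] Ing, C.-K. and C.-Z. Wei, Order selection for same-realization predictions in autoregressive processes, *Ann. Statist.*, Vol. 33, pp. 2423-2474, 2005.

[6] Jirak, M. and G. Köstenberger, Sharp oracle inequalities and universality of the AIC and FPE, arXiv:2406.13513, 2024.

[7] Karagrigoriou, A., Asymptotic efficiency of the order selection of a nongaussian AR process, *Statistica Sinica*, Vol. 7, pp. 407-423, 1997.

[8] Lee, S. and A. Karagrigoriou, An asymptotically optimal selection of the order of a linear process, *Sankhyā*, Vol. A 63, pp. 93-106, 2001.

[9] Mourtada, J., Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, arXiv:1912.10754, 2019.

[10] Rajchman, A., Zaostrzone prawo wielkich liczb, *Mathesis Polska*, Vol. 6, pp. 145-161, 1932.

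[11] Shibata, R., Asymptotically efficient selection of the order of the model for estimating parameters of a linear process, *Ann. Statist.*, Vol. 8, pp. 147-164, 1980.

[12] Shibata, R., *Statistical Aspects of Model Selection*, IIASA Working Paper WP-89-077, Laxenburg, 1989.
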